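# Generalization Bounds for Discrete Diffusion: A Short Proof by Entropy Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) bound the total variation error of discrete diffusion with a clipped empirical score. For $n$ samples from a law on $[K]^d$ with support size $S$, their rates are $\widetilde{\mathcal O}(\sqrt{dK^{d+1}/n})$ under uniform corruption and $\widetilde{\mathcal O}(\sqrt{2^d dS/n})$ under masking. We give one short proof of both rates, for the same estimator and sampler. It rests on a single observation: the integrated training loss of the true score is a decrease in relative entropy, so it is at most the divergence of the empirical law from the data law. The only statistical input is the variance of a binomial. For both kernels we obtain the stronger bound $\sqrt{2S/n}+2d/n$, plus an explicit bias when the lower clipping level exceeds a true score. The original statement leaves the size of that level unspecified, and we show that it must be restricted.

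## 1. Introduction

A discrete diffusion model corrupts a sequence by a Markov chain and learns to run the chain backward (Austin et al., 2021; Campbell et al., 2022). The backward rates depend on ratios of probabilities, called scores, which are fitted by minimizing the score entropy (Lou et al., 2024). The usual corruptions replace a token either by a uniform token or by a mask.

The main theorem of Zhang et al. (2026, Theorem 3.8) bounds the error of the generated law in both cases. Their proof reduces this error to the population score entropy through a path-space inequality. It then estimates each probability ratio by concentration inequalities, in three cases. Finally, for each kernel, it computes the scores, counts the noisy states and integrates over time.

Without clipping there would be an easy alternative, since the empirical score exactly reverses the corruption of the empirical law. However, their estimator is clipped at the largest *true* score, and this changes the dynamics. For uniform data and uniform corruption, for example, every empirical ratio above $1$ is cut. We therefore ask:

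*Can the clipped sampler be analyzed without estimating any individual score?*

**Our contributions** We show that it can.

● **One comparison for all kernels**. A score that fits the sample as well as the true score generates a law at least as close to the noised sample, in relative entropy, as the noised data law is (Section 3.1). The proof is one differentiation.

● **The rates, strengthened**. Both rates follow from one bound whose leading term is $\sqrt{2S/n}$ (Section 3.2). We need no path measures, concentration inequalities, score formulas or counts of noisy states.

● **The clipping floor**. We make the dependence on the lower clipping level explicit. Two examples show that the rates fail if it is unrestricted (Section 4).

**Related work** Cho & Wu (2026) obtain nearly minimax score entropy bounds for a thresholding estimator. Two other papers are closer to ours. Yoon & Chakraborty (2026) prove an optimal total variation rate for uniform diffusion with ReLU networks, in terms of an effective support size that is at most $S$. Their clipping interval contains the score of every initial law, including the empirical one. Blunda et al. (2026) use the exact score of a smoothed empirical law and obtain optimal sparse KL rates for both kernels. Thus it is already known that uniform diffusion can adapt to sparsity, and using the empirical law as an intermediate target is not new. These results concern different estimators. What we add is the comparison with the true score, which applies when the constraint excludes the empirical score.

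The ingredients are standard. The entropy inequality in Appendix A is a differential form of the path-space bound in Chen & Ying (2024), and Liang et al. (2025) analyze samplers by such a differentiation. Its equality case is a discrete de Bruijn identity; compare Song et al. (2021) and Foresti et al. (2026). We prove both. Testing an empirical minimizer against the truth is the "basic inequality" of M-estimation (van de Geer, 2000).

**Notation**: We identify laws with probability vectors and write $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$, $z_+=\max\{z,0\}$ and $\mathrm{clip}(z,a,b)=\min\{\max\{z,a\},b\}$. The symbol $\widetilde{\mathcal O}$ omits logarithmic factors. We use Pinsker's inequality, $\mathrm{TV}(\mu,\nu)\le\sqrt{\mathrm{KL}(\mu\|\nu)/2}$, and the fact that a stochastic matrix increases neither $\mathrm{KL}$ nor the $\ell_1$ norm.

## 2. Discrete Diffusion Model

We work in the setting of Zhang et al. (2026). The data law $p_0=P_{\rm data}$ is on $[K]^d$, with $K\ge2$. Its support $\mathcal X^{\rm data}$ has size $S$. Let $\bar p_0$ be the empirical law of $n\ge2$ independent samples.

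### 2.1. Discrete Diffusion Models

**Forward Process** Let $Q_t=\beta_tQ$ be a generator on a finite set containing $[K]^d$, with $\beta_t>0$ continuous. The entry $Q_t(y,x)$ is the rate of jumping from $x$ to $y$. Define $p_t$ and $\bar p_t$ by
$$\dot p_t=Q_tp_t,\qquad \dot{\bar p}_t=Q_t\bar p_t .$$
For $t>0$, the support of each law consists of the states reachable from its initial support. It is therefore constant in time and closed under forward jumps. Almost surely, the support of $\bar p_t$ lies in that of $p_t$.

**Backward Process** Fix $0<t_0<T$. A *score* is a bounded measurable function $\sigma_t(x,y)\ge0$, for $t\in[t_0,T]$. Let $A^\sigma_t$ be the generator that jumps from $y$ to $x\neq y$ at rate $Q_t(y,x)\sigma_t(x,y)$. We index backward processes by forward time, and say that laws $q_t$ are *driven by* $\sigma$ if $-\dot q_t=A_t^\sigma q_t$. Equivalently, for every function $f$,
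$$-\sum_x f(x)\dot q_t(x)=\sum_y\sum_{x\ne y}q_t(y)Q_t(y,x)\sigma_t(x,y)\big(f(x)-f(y)\big).\tag{1}$$
Solutions are Lipschitz in $t$, and derivatives are taken almost everywhere.

The true and empirical scores are
$$s_t(x,y)=\frac{p_t(x)}{p_t(y)},\qquad \bar s_t(x,y)=\frac{\bar p_t(x)}{\bar p_t(y)},$$
set to $0$ when the denominator vanishes. Since supports are closed under forward jumps, $p_t(y)s_t(x,y)=p_t(x)$ whenever $Q_t(y,x)>0$. This substitution turns (1) into the forward equation. So $p_t$ is driven by $s$, and likewise $\bar p_t$ is driven by $\bar s$.

**Discrete Score Matching** Put $D(a,b)=a\log(a/b)-a+b$, with $D(0,b)=b$ and $D(a,0)=\infty$ for $a>0$. Up to a term independent of $\sigma$, the empirical score entropy is
$$\bar{\mathcal L}_t(\sigma)=\sum_y\sum_{x\ne y}\bar p_t(y)Q_t(y,x)\,D\big(\bar s_t(x,y),\sigma_t(x,y)\big).\tag{2}$$
The function $D(a,\cdot)$ is convex with its minimum at $a$. Hence (2) is minimized, among scores with values in $[\epsilon,C_t]$, by
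$$\widehat s_t(x,y)=\mathrm{clip}\big(\bar s_t(x,y),\epsilon,C_t\big).\tag{3}$$
Where $\bar p_t(y)=0$, any other bounded measurable nonnegative values may be used.

We assume that $C_t$ is bounded and measurable, that $0\le\epsilon\le C_t$, and that $s_t(x,y)\le C_t$ whenever $p_t(y)Q_t(y,x)>0$. Zhang et al. take $C_t$ to be the maximum of these true scores. Let $s_{\min}$ be their infimum over all such pairs and all $t\in[t_0,T]$, and put
$$\eta=(\epsilon-s_{\min})_+\le\epsilon .$$

### 2.2. Discrete Diffusion for Sequence Generation

At rate $\beta_t$, each coordinate is independently replaced by a draw from a law $\pi$. Its probability of not being replaced by time $t$ is $\alpha_t=\exp(-\int_0^t\beta_u\,\mathrm du)$, and the stationary law is $P_\infty=\pi^{\otimes d}$.

● Uniform Transition. Here $\pi$ is uniform on $[K]$. Each state is entered from $d(K-1)$ others, at rate $\beta_t/K$ from each. Set $\Lambda=d$.

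● Absorbing Transition. Here $\pi$ is the point mass at a mask $\mathsf M\notin[K]$. Each state is entered from at most $dK$ others, at rate $\beta_t$ from each. Set $\Lambda=dK$.

In both cases,
$$\sum_{x\ne y}Q_t(y,x)\le\Lambda\beta_t\quad\text{for every }y.\tag{4}$$
The sampler $\widehat q_t$ is driven by $\widehat s$ from $\widehat q_T=P_\infty$. Its output law is $\widehat P_{T-t_0}:=\widehat q_{t_0}$.

## 3. Statistical Theory

Section 3.1 gives a deterministic comparison for any generator $Q$. Section 3.2 applies it to the two sequence kernels.

### 3.1. Generalization Bound

**Proposition 3.1.** *Let $\sigma$ be a score with $\int_{t_0}^T\bar{\mathcal L}_t(\sigma)\,\mathrm dt\le\int_{t_0}^T\bar{\mathcal L}_t(s)\,\mathrm dt$, and let $q_t$ be driven by $\sigma$ from $q_T=\bar p_T$. Then*
$$\mathrm{KL}(\bar p_{t_0}\|q_{t_0})\le\mathrm{KL}(\bar p_{t_0}\|p_{t_0})\qquad\text{and}\qquad\mathrm{TV}(p_{t_0},q_{t_0})\le\sqrt{2\,\mathrm{KL}(\bar p_0\|p_0)} .$$

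Appendix A contains the proof. As time runs backward, $\mathrm{KL}(\bar p_t\|q_t)$ grows at rate at most $\bar{\mathcal L}_t(\sigma)$, while $\mathrm{KL}(\bar p_t\|p_t)$ grows at rate exactly $\bar{\mathcal L}_t(s)$. The hypothesis compares the two rates. Because the empirical law is the first argument of each divergence, rare and unobserved states need no separate estimates.

The hypothesis holds for a minimizer of the integrated empirical loss over any class that contains the true score, however large the class is.

### 3.2. Sequence Modeling

It remains to account for early stopping, initialization and the floor $\epsilon$.

**Theorem 3.2.** *For the uniform and the absorbing process, every initial law and every $t>0$,*
$$\mathrm{TV}(p_0,p_t)\le d(1-\alpha_t)\qquad\text{and}\qquad\mathrm{TV}(p_t,P_\infty)\le d\alpha_t.\tag{5}$$
*The sampler with score (3) satisfies, almost surely,*
$$\mathrm{TV}(P_{\rm data},\widehat P_{T-t_0})\le\sqrt{2\,\mathrm{KL}(\bar p_0\|p_0)}+d(1-\alpha_{t_0})+d\alpha_T+\eta\Lambda\log\frac1{\alpha_T}.\tag{6}$$
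*In particular, if $\beta_t\equiv\beta$, $t_0=1/(\beta n)$ and $T=(\log n)/\beta$, then*
$$\mathbb E\,\mathrm{TV}(P_{\rm data},\widehat P_{T-t_0})\le\sqrt{\frac{2(S-1)}n}+\frac{2d}n+\eta\Lambda\log n.\tag{7}$$

We prove this in Appendix B.1. The inequalities (5) are the first assertion of Theorem 3.8 of Zhang et al. Its remaining assertions are the following two rates.

**Corollary 3.3.** *In the setting of (7), let*
$$R=\sqrt{\frac{dK^{d+1}}n}\ \ \text{(uniform)},\qquad R=\sqrt{\frac{2^dd\,|\mathcal X^{\rm data}|}n}\ \ \text{(absorbing)}.$$
*Then $\mathbb E\,\mathrm{TV}(P_{\rm data},\widehat P_{T-t_0})\le2R+\eta\Lambda\log n$. In particular, the expected error is $\widetilde{\mathcal O}(R)$ in each of these cases:*

*(a) either process, with $\epsilon\le s_{\min}$;*

*(b) the uniform process, with $\epsilon=\widetilde{\mathcal O}(n^{-1/2})$;*

*(c) the absorbing process, with $\epsilon=\widetilde{\mathcal O}(K^{-1}n^{-1/2})$;*

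*(d) the absorbing process, with $C_t$ equal to the largest true score and any $\epsilon\le\inf_tC_t$, provided that every token occurs somewhere in $\mathcal X^{\rm data}$ or that $n\ge K^2$.*

Appendix B.2 checks the arithmetic. The original uniform rate has an extra constant factor $\sqrt\beta$. It plays no role, since changing $\beta$ only rescales time.

The leading term of (7) has the minimax order for a law on $2\le S\le n$ points (Han et al., 2015), and it is the same for both kernels. For this estimator, the factors $K^d$ and $2^d$ in the original rates therefore come from the analysis.

*Remark* 3.4. The original rates rest on a bound in expectation, but (6) also gives them with high probability. The method of types (Cover & Thomas, 2006, Theorem 11.2.1) states that $\mathbb P(\mathrm{KL}(\bar p_0\|p_0)>z)\le(n+1)^Se^{-nz}$. So, with probability at least $1-\delta$, the error obeys the bound (7) with $S-1$ replaced by $S\log(n+1)+\log(1/\delta)$.

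## 4. Role of the Clipping Floor

Zhang et al. introduce $\epsilon\in(0,1)$ as a fixed hyperparameter and put no condition on it in their theorem. Their proof uses $|\widehat s-s|\le|\bar s-s|$ (their Appendix B.3, Case I), which is guaranteed only when the floor is at most the true score. This corresponds to case (a) of Corollary 3.3. The other cases allow the floor to exceed true scores. For neither kernel can all restrictions be dropped.

**Proposition 4.1.** *Take $d=1$, $\beta=1$, $t_0=1/n$, $T=\log n$, and $C_t$ equal to the largest true score.*

*(i) For the uniform process with $K=2$ and any fixed $\epsilon\in(0,1)$, some data law satisfies $\liminf_n\mathbb E\,\mathrm{TV}(P_{\rm data},\widehat P_{T-t_0})\ge\epsilon^2/400$.*

*(ii) For the absorbing process with $K=n+1$, $\epsilon=1/n$ and a point mass as data law, $\liminf_n\mathrm{TV}(P_{\rm data},\widehat P_{T-t_0})\ge1-1/e$.*

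In both examples $R=\mathcal O(n^{-1/2})$. They are verified in Appendix C and are not used in the upper bounds.

## 5. Conclusion

The generalization bounds for the clipped empirical score follow from comparing its training loss with that of the true score. The comparison treats both kernels at once and replaces the exponential factors by the support size. It bounds the error of the generated law directly, so it does not bound the population score entropy, which Zhang et al. also study. A natural next question is whether it extends to time-discretized samplers.

## A. Deferred Proof for Section 3.1

*Proof of Proposition 3.1.* Let $U$ be the common support of the laws $\bar p_t$, $t>0$. Since $q_T>0$ on $U$ and the rates are bounded, $q_t$ is bounded away from zero on $U$. Put $r=\bar p_t/q_t$ on $U$ and $r=0$ elsewhere. As $\sum_{x\in U}\dot{\bar p}_t(x)=0$,
$$-\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\bar p_t\|q_t)=-\sum_{x\in U}\dot{\bar p}_t(x)\log r(x)+\sum_xr(x)\dot q_t(x).$$
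Apply (1) to $(\bar p,\bar s)$ with $f=\log r$ on $U$ and $f=0$ elsewhere, and to $(q,\sigma)$ with $f=r$. Pairs with $y\notin U$ contribute nothing, because $Q_t(y,x)>0$ then forces $x\notin U$. For $y\in U$, write $u=r(x)/r(y)$, so that $q_t(y)(r(x)-r(y))=\bar p_t(y)(u-1)$. Omitting the arguments of the scores, we get
$$-\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\bar p_t\|q_t)=\sum_{y\in U}\sum_{x\ne y}\bar p_t(y)Q_t(y,x)\big[\bar s\log u-\sigma(u-1)\big]\le\bar{\mathcal L}_t(\sigma),\tag{8}$$
where $0\log0=0$. To see the inequality, note that for $\bar s,\sigma>0$ the bracket is concave in $u$, with maximum $D(\bar s,\sigma)$ at $u=\bar s/\sigma$. If $\bar s=0$, then $u=0$ and the bracket equals $\sigma=D(0,\sigma)$. If $\bar s>0=\sigma$, then $D(\bar s,\sigma)=\infty$.

The same computation applies to $(p,s)$ in place of $(q,\sigma)$. In that case $u=\bar s/s$ whenever $\bar s>0$, so (8) is an equality. Integrating both versions and using $q_T=\bar p_T$ gives
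$$\mathrm{KL}(\bar p_{t_0}\|q_{t_0})\le\int_{t_0}^T\bar{\mathcal L}_t(\sigma)\,\mathrm dt\le\int_{t_0}^T\bar{\mathcal L}_t(s)\,\mathrm dt=\mathrm{KL}(\bar p_{t_0}\|p_{t_0})-\mathrm{KL}(\bar p_T\|p_T).$$
This proves the first claim. Since $\mathrm{KL}(\bar p_{t_0}\|p_{t_0})\le\mathrm{KL}(\bar p_0\|p_0)$, Pinsker's inequality puts both $q_{t_0}$ and $p_{t_0}$ within $\sqrt{\mathrm{KL}(\bar p_0\|p_0)/2}$ of $\bar p_{t_0}$. The second claim follows. $\square$

## B. Deferred Proofs for Section 3.2

### B.1. Proof of Theorem 3.2

For (5) we use the usual coupling, as do Zhang et al. Draw $X\sim p_0$ and $Z\sim P_\infty$ independently. Form $Y$ by taking each coordinate independently from $X$ with probability $\alpha_t$, and from $Z$ otherwise. Then $Y\sim p_t$, $\mathbb P(Y\ne X)\le d(1-\alpha_t)$ and $\mathbb P(Y\ne Z)\le d\alpha_t$.

For (6), lower the floor by $\eta$. That is, let $\sigma_t=\mathrm{clip}(\bar s_t,\epsilon-\eta,C_t)$ where $\bar p_t(y)>0$, and $\sigma_t=\widehat s_t$ elsewhere. On every pair of positive weight in (2), the interval $[\epsilon-\eta,C_t]$ contains $s_t$, and $\sigma_t$ minimizes $D(\bar s_t,\cdot)$ over it. Hence $\bar{\mathcal L}_t(\sigma)\le\bar{\mathcal L}_t(s)$, and Proposition 3.1 applies to the process $q$ driven by $\sigma$ from $\bar p_T$.

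The difference $v_t=\widehat q_t-q_t$ solves
$$-\dot v_t=A_t^{\widehat s}v_t+(A_t^{\widehat s}-A_t^\sigma)q_t .$$
The flow of $A^{\widehat s}$ is stochastic, so it does not increase the $\ell_1$ norm. The last term has $\ell_1$ norm at most $2\eta\Lambda\beta_t$, by $|\widehat s-\sigma|\le\eta$ and (4). Variation of constants, together with (5) for the initial law $\bar p_0$, gives
$$\mathrm{TV}(q_{t_0},\widehat q_{t_0})\le\mathrm{TV}(\bar p_T,P_\infty)+\eta\Lambda\int_{t_0}^T\beta_t\,\mathrm dt\le d\alpha_T+\eta\Lambda\log\frac1{\alpha_T}.$$
The triangle inequality along $p_0,\ p_{t_0},\ q_{t_0},\ \widehat q_{t_0}$ now proves (6).

Finally, $\log z\le z-1$ gives
$$\mathbb E\,\mathrm{KL}(\bar p_0\|p_0)\le\sum_{x\in\mathcal X^{\rm data}}\frac{\mathbb E\,\bar p_0(x)^2}{p_0(x)}-1=\sum_{x\in\mathcal X^{\rm data}}\frac{1-p_0(x)}n=\frac{S-1}n .$$
Take expectations in (6) and use Jensen's inequality, $1-\alpha_{t_0}\le1/n$ and $\alpha_T=1/n$. This proves (7). $\square$

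### B.2. Proof of Corollary 3.3

We may assume $R\le1$, since $\mathrm{TV}\le1$. For both kernels, $nR^2\ge\max\{2S,2d,d^2\}$. So each of the first two terms of (7) is at most $R$.

In case (a), $\eta=0$. In cases (b) and (c), $\eta\Lambda=\widetilde{\mathcal O}(d/\sqrt n)=\widetilde{\mathcal O}(R)$.

In case (d), let $y$ be obtained from $x$ by masking one coordinate. Given any clean sequence, the probabilities of $x$ and $y$ at time $T$ differ in one factor, which is at most $\alpha_T$ for $x$ and equals $1-\alpha_T$ for $y$. Hence $\epsilon\le C_T\le\alpha_T/(1-\alpha_T)\le2/n$. If $n\ge K^2$, case (c) applies. If every token occurs, then $K\le dS\le2^{d-1}S$, and $\eta\Lambda\le2dK/n\le R^2\le R$. $\square$

## C. Deferred Proof for Section 4

*Proof of Proposition 4.1.* (i) Let $a=\epsilon/16$ and $p_0=(1-a,a)$. Work on the event $a/2\le\bar p_0(2)\le2a$, whose probability tends to $1$. On it, $a/2\le\bar p_t(2)\le1/2$ for all $t$. Since $\epsilon<1\le C_t$,
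$$\widehat s_t(2,1)=\max\{\bar s_t(2,1),\epsilon\}\le1,\qquad\widehat s_t(1,2)\le\bar s_t(1,2).$$
The sum $\lambda_t$ of the two jump rates of the sampler is thus at most $1/(2\bar p_t(2))\le1/a$. Put $w_t=\widehat q_t(2)-\bar p_t(2)$. Then $w_T\ge0$, and subtracting the two backward equations gives
$$-\dot w_t\ge-\lambda_tw_t+\tfrac12\big(\epsilon\bar p_t(1)-\bar p_t(2)\big)_+ .$$
For $t\le a$ we have $\epsilon\bar p_t(1)\ge8a$ and $\bar p_t(2)\le3a$, so the last term is at least $2a$. Once $t_0\le a\le T$, integration yields $w_{t_0}\ge2a(a-t_0)/e$. Since $\bar p_{t_0}(2)\to a$ in probability, the lower limit of the expected error is at least $2a^2/e\ge\epsilon^2/400$.

(ii) Here $\bar p_0=p_0$. The sampler starts at $\mathsf M$ and jumps at most once. It jumps to a wrong token at total rate $(K-1)\epsilon=1$. For large $n$ and $t\in[T-1,T]$, it jumps to the correct token at rate $\alpha_t/(1-\alpha_t)\le e/(n-e)$. It therefore selects a wrong token in this interval with probability $1-1/e-o(1)$. $\square$
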